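\documentclass[pmlr]{jmlr}
\usepackage{amsmath,amssymb,bbm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\one}[1]{\mathbbm{1}_{\{#1\}}}

\title[]{Optimal Fast Rates for Adversarial Robust Reject Option Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier under attack may decline to predict at a fixed cost. Work on this setting has asked which surrogate losses are calibrated. We ask how well such a classifier can be learned from $n$ examples, and determine the optimal rate. Take any class of reject option classifiers of VC dimension $v$, any perturbation sets and any distribution. We learn a classifier whose robust risk at rejection cost $d$ exceeds the best robust risk in the class at cost $d+\Delta$ by $O\big((\Gamma+\log(1/\delta))/(n\Delta)\big)$, with probability $1-\delta$. Here $\Gamma=O(v\log(e+n\Delta^2/v))$ is a doubling dimension that does not depend on the adversary. For every confidence-based class with a bias term, we prove a matching lower bound that holds with no adversary at all. Thus robustness costs only a constant factor, class by class. If an optimal attack has low noise, the same rate holds for the ordinary excess over the robust Bayes risk. The learner averages adversarially trained minimizers of a convex surrogate. In contrast, a learner that returns a linear reject option classifier cannot beat $n^{-1/2}$, whichever surrogate it uses.
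\end{abstract}

\section{Introduction}
When mistakes are expensive, a classifier should be allowed to abstain \citep{Chow}. When inputs can be manipulated, it should be judged on their worst perturbation. \citet{Shah} combine these requirements in the adversarial robust reject option loss $\ell_d^\gamma$ and ask which surrogates ensure learning under it. They study calibration for linear classifiers, argue against convex surrogates, propose two shifted non-convex losses, and leave richer classes open.

Calibration alone does not ensure learning here. Over a restricted class it does not imply consistency \citep{Awasthi}. Also, a class of VC dimension one may have no robust learner that returns one of its members \citep{MHS}. We therefore study the learning problem directly.

Without an adversary, rejection has a large statistical benefit. If it costs slightly less than a random guess, the agnostic rate improves from $n^{-1/2}$ to $n^{-1}\log n$ \citep{BZ}. That proof rests on uniform convergence, which fails for robust losses. Recent robust learners avoid uniform convergence by bagging \citep{Montasser,HS}, but they do not reject, and their agnostic rate is $n^{-1/2}$. We show that the whole benefit of rejection survives every adversary, even when the competing classifiers can also reject.

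\subsubsection*{Key Contributions}
\begin{itemize}
\item We prove a fast agnostic rate for robust reject option classification, for every VC class and arbitrary perturbation sets (Theorem~\ref{thm:upper}). It extends to any number of labels (Corollary~\ref{cor:multi}).
\item We prove that the rate is optimal for each confidence-based class with a bias term (Theorem~\ref{thm:lower}). For linear classifiers this gives the minimax rate, including its logarithm, at every $l_2$ radius (Corollary~\ref{cor:lin}).
\item Under low noise, the same learner approaches the robust Bayes reject option risk at the optimal fast rate (Theorem~\ref{thm:noise}).
\item No surrogate minimized over linear classifiers attains the agnostic rate (Proposition~\ref{prop:proper}). A convex surrogate does, once we average the trained classifiers and fit the rejection width (Section~\ref{sec:alg}).
\end{itemize}

\section{Related Work}
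\subsection{Surrogates for Adversarial Classification}
Convex margin losses fail to be adversarially calibrated \citep{Bao,Meunier}. \citet{FNW} characterize the consistent margin losses over all measurable functions. \citet{Frank} proves surrogate risk bounds under a noise condition on the optimal attack, and we adapt that condition in Section~\ref{sec:noise}. These are population results without rejection.

With rejection, \citet{Shah} state two conditions for calibration. At $\eta=\frac12$, the infimum of the conditional risk over scores above $\rho-\gamma$ must exceed the overall infimum. At every $\eta>\frac12$, so must the infimum over scores at most $\rho+\gamma$. We do not use this characterization, because no bounded loss meets both conditions. The second makes the overall infimum equal to the one over scores above $\rho+\gamma$. Both infima are Lipschitz in $\eta$, so letting $\eta\downarrow\frac12$ contradicts the first.

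\subsection{Sample Complexity of Robust Learning}
\citet{MHS} show that VC classes are robustly learnable by improper rules. \citet{Montasser} obtains sample complexity linear in the VC dimension by bagging, and \citet{HS} obtain the optimal VC rates. We take the outline of our learner from these last two papers: average over subsamples, average over sample sizes as in \citet{AdenAli}, and fit a threshold on held-out data. We also use Montasser's observation that an attack on the bagged score does not depend on the individual subsample.

A fast rate needs more, namely a negative variance term at the attacked points. The base learner never sees those points. Our main new step is to obtain this term at all perturbations simultaneously (Lemma~\ref{lem:offset}), and then to keep the fast rate through bagging, concentration and rounding.

\subsection{Reject Option Classification}
\citet{BW} introduce the double hinge loss, which our surrogate modifies. \citet{Kato} and \citet{Chen} give robust training methods with rejection. The closest result to ours is that of \citet{BZ}. With no adversary and competitors that never reject, they prove the rate $(v\log(n/v)+\log(1/\delta))/(n\Delta)$ at rejection cost $\frac12-\Delta$. Like them, we use midpoints of classifiers, an idea from aggregation \citep{Audibert,Mendelson}. Offset processes are due to \citet{LRS}, and \citet{vdH} use negative terms to obtain high probability fast rates from sequential predictors.

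Doubling dimension and local entropy appear in \citet{BLL} and \citet{ZH}. Our lower bound follows the testing method of \citet{MN} and \citet{ZH}. The matching lower bound of the latter needs a regularity assumption on the class. Lemma~\ref{lem:reg} lets us avoid such an assumption.

\section{Preliminaries}
\subsection{Notations}
Logarithms are natural, $[n]=\{1,\dots,n\}$, and $C$ is an absolute constant whose value may change. The learner sees $n\ge3$ i.i.d.\ examples from a distribution $\mathcal P$ on $\X\times\{-1,1\}$. The confidence parameter is $\delta\in(0,\frac18]$. As usual, we assume that the functions and events below are measurable.

\subsection{Adversarial Robust Reject Option Risk}
A reject option classifier is a map $g:\X\to\{-1,0,1\}$, where $0$ means rejection. A score $f:\X\to\mathbb R$ and a width $\rho\ge0$ define the \emph{confidence-based} classifier $g_{f,\rho}=\one{f>\rho}-\one{f<-\rho}$. For a class of scores $\Hc$, let $\G(\Hc)=\{g_{f,\rho}:f\in\Hc,\ \rho\ge0\}$. At rejection cost $d\in[0,\frac12]$, the loss of a margin $m$ is
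\begin{equation}\label{eq:loss}
\ell_d(m,\rho)=(1-d)\one{m<-\rho}+d\,\one{m\le\rho}=\one{m<0}+\one{|m|\le\rho}\big(d-\one{m<0}\big).
\end{equation}
An adversary is any map that assigns a nonempty set $\U(x)\subseteq\X$ to each $x$. It is known to the learner.

\begin{definition}[Robust margin and risk]
Let $m_f(x,y)=\inf_{z\in\U(x)}yf(z)$. The robust reject option risk of a classifier $g$ is $\R_d(g)=\E\,\ell_d(m_g(x,y),0)$.
\end{definition}
An example costs $1$ if some perturbation is misclassified, $d$ if none is misclassified but some is rejected, and $0$ otherwise. When $\U(x)$ is the $l_2$ ball $B_2(x,\gamma)$, $\R_d(g_{f,\rho})$ is the expectation of the loss $\ell_d^\gamma$ of \citet{Shah}. If $f$ has finite range, then $\R_d(g_{f,\rho})=\E\,\ell_d(m_f,\rho)$.

\subsection{Complexity of a Class}
Let $\G$ be a nonempty class of reject option classifiers. Its two \emph{level classes} are $\{\{g\ge j\}:g\in\G\}$ for $j=0,1$. Let $v$ be the maximum of $1$ and their VC dimensions. We assume $v<\infty$.

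\begin{definition}[Doubling dimension]
Let $\mu$ be a finitely supported probability measure on $\X$. A set $Q\subseteq\G$ is a $(\mu,r)$-packing if $r<\mu(g\ne g')\le4r$ for all distinct $g,g'\in Q$. Let $D(\epsilon)$ be the maximum of $\log|Q|$ over all $\mu$, all $r\ge\epsilon$ and all $(\mu,r)$-packings $Q$. Put
\[
\Gamma(\epsilon)=v+D(\epsilon),\qquad
\Psi_n(\Delta)=\frac{\Gamma\big(v/(n\Delta^2)\big)+\log(1/\delta)}{n\Delta}.
\]
\end{definition}
None of these quantities involves $\U$. Since $\Gamma$ is non-increasing, $\Psi_n(\Delta/K)\le K\Psi_n(\Delta)$ for $K\ge1$.

We use two known facts about a binary class of VC dimension at most $v$, under any probability measure and for $r\in(0,1)$. First, it can be covered by $(C/r)^v$ balls of radius $r$ in the disagreement metric \citep{Haussler}. Second, a deterministic rule learns any member of it to error $r$, with failure probability $\delta'$, from $C(v+\log(1/\delta'))/r$ noiseless examples \citep{Hanneke}. Covering both level classes at radius $r/4$ gives
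\begin{equation}\label{eq:haussler}
\Gamma(\epsilon)\le Cv\log(e+1/\epsilon).
\end{equation}
The logarithm is present for linear classifiers (Appendix~\ref{app:lin}) and absent for thresholds on the line.

\section{Proposed Work: Optimal Rates in the Adversarial Robust Reject Option Setting}\label{sec:main}
\subsection{Fast Rates against Every Adversary}
We charge the learner $d$ for a rejection and its competitors $d+\Delta$. If the competitors never reject, their risk does not depend on the cost. We may then take $\Delta=\frac12-d$, which is the benchmark of \citet{BZ}.

\begin{theorem}\label{thm:upper}
Let $0\le d<d+\Delta\le\frac12$. For every class $\G$, adversary $\U$ and distribution $\mathcal P$, the learner of Section~\ref{sec:steps} returns a confidence-based classifier $\hat g$ such that, with probability at least $1-\delta$,
\[
\R_d(\hat g)-\inf_{g\in\G}\R_{d+\Delta}(g)\ \le\ C\,\Psi_n(\Delta)\ \le\ C\,\frac{v\log(e+n\Delta^2/v)+\log(1/\delta)}{n\Delta}.
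\]
Its score is a finite convex combination of members of $\G$. The learner does not need to know $v$, $\Gamma$ or $\delta$.
\end{theorem}

For more than two labels, define $\R_d$ by the same three costs. Associate with a classifier $g$ the function $\tilde g(z,y)$ that equals $1$ if $g(z)=y$, $0$ if $g$ rejects $z$, and $-1$ otherwise.

\begin{corollary}\label{cor:multi}
The risk bound of Theorem~\ref{thm:upper} is achievable for any set of labels, with $v$ and $\Gamma$ those of the class $\{\tilde g:g\in\G\}$.
\end{corollary}

\subsection{A Matching Lower Bound for Every Confidence-Based Class}
\begin{theorem}\label{thm:lower}
Let $\Hc$ be closed under adding constants and contain a non-constant function. Let $v$ and $\Psi_n$ be those of $\G(\Hc)$. Suppose $0<d_0\le d<d+\Delta\le\frac12$ and $n\Delta^2\ge v+\log(1/\delta)$. Consider either of the following settings.
\begin{enumerate}
\item[(a)] There is no adversary, that is $\U(x)=\{x\}$, and $\G=\G(\Hc)$.
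\item[(b)] $\Hc$ consists of continuous functions on $\mathbb R^{p-1}$, the adversary is $\U(x)=B_2(x,\gamma)$ on $\mathbb R^p$ with any $\gamma>0$, and $\G\supseteq\G(\Hc^+)$, where $\Hc^+=\{(z,t)\mapsto f(z)+Lt:f\in\Hc,\ L>0\}$.
\end{enumerate}
Then for every learner, possibly randomized and improper, there is a distribution under which
\[
\R_d(\hat g)-\inf_{g\in\G}\R_{d+\Delta}(g)\ \ge\ c_0\,\Psi_n(\Delta)
\]
with probability greater than $\delta$. The constant $c_0>0$ depends only on $d_0$.
\end{theorem}

For each such class, the minimax rate against the worst adversary therefore has the same order $\Psi_n(\Delta)$ as the minimax rate with no adversary. A gap $\Delta>0$ is necessary for a fast agnostic rate. Indeed, fix $d<\frac12$ and apply the theorem for large $n$ with $n\Delta^2=v+\log(1/\delta)$. As $\R_d\le\R_{d+\Delta}$, the worst-case excess risk at equal costs is at least $c_0\sqrt{(v+\log(1/\delta))/n}$.

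Let $\Hc_{\rm lin}$ be the class of linear scores with a bias term on $\mathbb R^p$.

\begin{corollary}\label{cor:lin}
Let $p\ge3$, $\gamma>0$, $\U(x)=B_2(x,\gamma)$ and $\G=\G(\Hc_{\rm lin})$. Suppose $0<d_0\le d<d+\Delta\le\frac12$ and $n\Delta^2\ge p+1+\log(1/\delta)$. Up to factors depending only on $d_0$, the smallest excess risk that a learner can guarantee with probability $1-\delta$ is
\[
\frac{p\log(en\Delta^2/p)+\log(1/\delta)}{n\Delta}.
\]
\end{corollary}

The theorems also cover ReLU networks with one hidden layer, which \citet{Shah} leave open. Two units compute the term $Lt$. So for networks with biases, $p\ge2$ inputs and $w\ge3$ units, the $l_2$ robust rate is at most of order $\Psi_n$ of that class, and at least of order $\Psi_n$ of the class with $p-1$ inputs and $w-2$ units.

\subsection{Equal Costs under Low Noise}\label{sec:noise}
An \emph{attack} is a random point $Z\in\U(x)$, jointly distributed with $(x,y)\sim\mathcal P$. Let $\eta=\Pb(y=1\mid Z)$. Every classifier satisfies $\R_d(g)\ge\E\min\{\eta,1-\eta,d\}$. If $g^*$ attains equality, then $g^*$ is a robust Bayes classifier and $Z$ is an optimal attack.

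\begin{theorem}\label{thm:noise}
Let $0<h\le\min\{\frac d2,\frac12-d\}$. Suppose that $g^*\in\G$ and an attack $Z$ satisfy $\R_d(g^*)=\E\min\{\eta,1-\eta,d\}$. Let $\zeta$ be the probability that $\eta$ is at distance less than $h$ from $\{d,1-d\}$. Given $d$ and $h$, the learner of Section~\ref{sec:steps} satisfies, with probability at least $1-\delta$,
\[
\R_d(\hat g)-\R_d(g^*)\le2h\zeta+C\,\Psi_n(h).
\]
Over distributions with $\zeta=0$, the order $\Psi_n(h)$ is optimal for every class in Theorem~\ref{thm:lower}(a), provided $d\ge d_0$ and $nh^2\ge v+\log(1/\delta)$.
\end{theorem}

\subsection{Negative Result for All Surrogates over Linear Classifiers}
\begin{proposition}\label{prop:proper}
Let $p\ge3$, $\gamma>0$, $\U(x)=B_2(x,\gamma)$, $\G=\G(\Hc_{\rm lin})$ and $0<d<d+\Delta\le\frac12$. For every learner whose output lies in $\G$, there is a distribution under which $\R_d(\hat g)-\inf_{g\in\G}\R_{d+\Delta}(g)\ge d/(4\sqrt n)$ with probability at least $\frac14$.
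\end{proposition}
This includes linear classifiers trained with the shifted double sigmoid or double ramp loss, with any shift.

\textbf{NOTE:} All results of Sections~\ref{sec:main} and~\ref{sec:alg} are proved in the appendices.

\section{A Convex Surrogate that Attains the Optimal Rate}\label{sec:alg}
\subsection{Curved Double Hinge Loss}
The double hinge loss at cost $a$ is $\phi_a(m)=a-\frac m2+(\frac12-a)|m|$ for $m\in[-1,1]$. We add a small amount of curvature to it.

\begin{definition}[Curved double hinge loss]
For $0<3\lambda\le a\le\frac12-\lambda$ and $m\in[-1,1]$, let
\begin{equation}\label{eq:theta}
\theta(m)=\phi_a(m)-\lambda|m|(1-|m|)=a-\tfrac m2+\big(\tfrac12-a-\lambda\big)|m|+\lambda m^2 .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:theta}
The following hold on $[-1,1]$.
\begin{enumerate}
\item[(i)] $\theta$ is convex, and its slopes lie in $[-1,-2\lambda]$.
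\item[(ii)] $\theta(\frac{u+c}2)\le\frac12(\theta(u)+\theta(c))-\frac\lambda4(u-c)^2$.
\item[(iii)] $\theta\ge\phi_{a-\lambda}$, and $\E\,\theta(m_g)=\R_a(g)$ for every reject option classifier $g$.
\item[(iv)] $\int_0^1\ell_b(m,\rho)\,d\rho=\phi_b(m)$ for every cost $b$.
\end{enumerate}
\end{lemma}
Part (iv) is a reject option form of the coarea identity used by \citet{Bungert}. It explains why convexity does no harm here: a score with small surrogate risk has \emph{some} good width $\rho$, and we learn that width.

\subsection{Adversarial Training using the Curved Double Hinge Loss}\label{sec:steps}
For Theorem~\ref{thm:upper}, take $\lambda=\Delta/4$ and $a=d+3\lambda$. For Theorem~\ref{thm:noise}, take $\lambda=h/8$ and $a=d$. In both cases put $\kappa=\lambda/12$ and $k=\lfloor n/3\rfloor$.

\noindent\textbf{\underline{Step 1}:} For a multiset $T$ of examples, train two classifiers:
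\[
g_T\in\arg\min_{g\in\G}\sum_T\theta(m_g),\qquad
g'_T\in\arg\min_{g\in\G}\sum_T\Big[\theta\Big(\frac{m_{g_T}+m_g}2\Big)+\kappa\,|m_{g_T}-m_g|\Big].
\]
Both objectives take finitely many values, so the minima exist. Ties are broken by a fixed rule that depends only on the multiset $T$.

\noindent\textbf{\underline{Step 2}:} For a sample $S$, let $F_S$ be the average of $(g_T+g'_T)/2$ over all $2^{|S|}$ subsamples $T$ of $S$. With $S_t$ the first $t$ examples, set $\hat f=\frac1k\sum_{t=k}^{2k-1}F_{S_t}$.

\noindent\textbf{\underline{Step 3}:} Choose $\hat\rho\in[0,1]$ to minimize $\sum_{i=2k+1}^{3k}\ell_{a-2\lambda}(m_{\hat f}(x_i,y_i),\rho)$. Return $\hat g=g_{\hat f,\hat\rho}$.

\subsection{Analysis of the Training Procedure}
For $\beta\ge0$, define the penalized excess losses
\[
\psi_\beta(m;c)=\theta(m)-\theta(c)+\beta|m-c|,\qquad
\xi_\beta(u,u';c)=\theta\big(\tfrac{u+u'}2\big)-\theta(c)+\beta\big(|u-c|+|u'-c|\big).
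\]
The first lemma says that the pair from Step 1 beats every competitor by a multiple of its distance from that competitor. This holds at every choice of perturbations, including ones that played no part in training.

\begin{lemma}\label{lem:offset}
For every $T=\{(x_i,y_i)\}_i$, every $g\in\G$ and every choice of $z_i\in\U(x_i)$,
\[
\sum_i\xi_\kappa\big(y_ig_T(z_i),\,y_ig'_T(z_i);\,m_g(x_i,y_i)\big)\le0 .
\]
\end{lemma}

Chaining involves all small scales, whereas a testing lower bound uses only one. The next lemma connects them.

\begin{lemma}\label{lem:reg}
For all $\epsilon>0$ and $K\ge1$, $\;D(\epsilon/K)\le C\big(D(\epsilon)+v\log(2K)\big)$.
\end{lemma}

These two lemmas give a leave-one-out bound that still contains the penalty. The penalty then pays for the variance in the passage to high probability.

\begin{lemma}\label{lem:loo}
Let $S=((x_i,y_i))_{i\le t}$ be any sample with $t\le n$, and let $S^{-i}$ omit example $i$. For every $g\in\G$,
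\[
\sum_{i=1}^t\psi_\kappa\big(m_{F_{S^{-i}}}(x_i,y_i);\,m_g(x_i,y_i)\big)\le B:=\frac{C\,\Gamma(v/(n\lambda^2))}{\lambda}.
\]
\end{lemma}

\begin{lemma}\label{lem:hp}
With probability at least $1-\delta/2$, $\;\E\,\theta(m_{\hat f})\le\inf_{g\in\G}\R_a(g)+C\Psi_n(\lambda)$.
\end{lemma}

It remains to round the score. Write $g_\rho=g_{\hat f,\rho}$ and $\pi(\rho)=\Pb(|m_{\hat f}|\le\rho)$.

\begin{lemma}\label{lem:width}
Let $b=a-2\lambda$, and let $\rho^*\in[0,1]$ depend only on the first $2k$ examples and on $\mathcal P$. With probability at least $1-\delta/2$,
\[
\R_b(g_{\hat\rho})\le\R_b(g_{\rho^*})+\lambda|\pi(\hat\rho)-\pi(\rho^*)|+\frac{16\log(8/\delta)}{k\lambda}.
\]
\end{lemma}

\section{Conclusion and Future Work}
For every confidence-based class with a bias term, we determined the minimax rate of robust reject option classification against the worst adversary. It equals the rate without an adversary up to a constant, and a convex surrogate attains it. The results are statistical. Step 1 assumes exact adversarial training and Step 2 averages exponentially many classifiers, so an efficient version is open. A particular adversary may also make a class easier than the worst case, and we have not determined the rate for each pair $(\G,\U)$. Finally, our lower bound does not track the dependence on $d$ as $d\to0$.

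\appendix

\section{Proofs of Lemmas~\ref{lem:theta} and~\ref{lem:offset}}
\paragraph{Lemma~\ref{lem:theta}.}
By \eqref{eq:theta}, $\theta(m)-\lambda m^2$ is convex. This gives convexity of $\theta$ and (ii). The slope of $\theta$ is $-a-\lambda+2\lambda m$ on $(0,1)$ and $-1+a+\lambda+2\lambda m$ on $(-1,0)$. Both lie in $[-1,-2\lambda]$ because $3\lambda\le a\le\frac12-\lambda$. For (iii), we have $\theta-\phi_{a-\lambda}=\lambda(1-|m|)^2$, and $\theta$ takes the values $1,a,0$ at $-1,0,1$. In (iv), both sides equal $b(1-m)$ for $m\ge0$ and $b+(1-b)|m|$ for $m<0$. \hfill$\blacksquare$

\paragraph{Lemma~\ref{lem:offset}.}
Let $u_i,u_i',c_i\in\{-1,0,1\}$ be the robust margins of $g_T,g'_T,g$ at $(x_i,y_i)$. Then
\begin{align*}
\sum_i\Big[\theta\big(\tfrac{u_i+u_i'}2\big)+\kappa|u_i-u_i'|\Big]
&\le\sum_i\Big[\theta\big(\tfrac{u_i+c_i}2\big)+\kappa|u_i-c_i|\Big]\\
&\le\sum_i\Big[\tfrac{\theta(u_i)+\theta(c_i)}2-2\kappa|u_i-c_i|\Big]
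\le\sum_i\big[\theta(c_i)-2\kappa|u_i-c_i|\big].
\end{align*}
The first step is the optimality of $g_T'$. The second uses Lemma~\ref{lem:theta}(ii), $\lambda/4=3\kappa$, and $(u_i-c_i)^2\ge|u_i-c_i|$ for integers. The third is the optimality of $g_T$. Since $|u_i'-c_i|\le|u_i-u_i'|+|u_i-c_i|$, we obtain $\sum_i\xi_\kappa(u_i,u_i';c_i)\le0$.

By Lemma~\ref{lem:theta}(i), the slope of $\xi_\kappa$ in either of its first two arguments is at most $-\lambda+\kappa<0$. We have $y_ig_T(z_i)\ge u_i$ and $y_ig'_T(z_i)\ge u_i'$. Substituting these values therefore cannot increase the sum. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:reg}}
We first record a splitting property, for distances $\mu(g\ne g')$:
\begin{equation}\label{eq:split}
\text{a subset of $\G$ of diameter $\le4r$ splits into at most $e^{D(r)}$ parts of diameter $\le2r$.}
\end{equation}
Indeed, a maximal subset with all distances greater than $r$ is a $(\mu,r)$-packing, and every member of the set lies within $r$ of one of its elements.

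The rest is a sampling argument in the spirit of shallow packing lemmas \citep{Mustafa}. Let $\epsilon_0$ be a small absolute constant, fixed below. If $\epsilon>\epsilon_0$, the lemma follows from \eqref{eq:haussler}. So let $\epsilon\le\epsilon_0$, and let $Q$ be a $(\mu,r)$-packing with $r\ge\epsilon/K$. We may assume $r<\epsilon$. Fix $g_0\in Q$.

\paragraph{Passing to a small sample.}
Apply the learner of \citet{Hanneke} to both level classes, with accuracy $r/4$ and failure probability $2^{-v-4}$. This gives an absolute constant $C_0\ge1$ and a deterministic rule with the following property. From $q=\lceil C_0v/r\rceil$ points drawn from $\mu$ and labelled by any $g\in\G$, it returns a function within distance $r/2$ of $g$, except with probability $2^{-v-3}$.

Draw $N=3q$ independent points from $\mu$, and run the rule on a uniformly random ordered selection of $q$ distinct indices. Put $s=\lceil16rN\rceil$, so that $s\le C_1v$ for an absolute constant $C_1$. Given the $N$ points, call $g\in Q$ \emph{good} if both of the following hold:
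\begin{itemize}
\item the rule fails on $g$ with conditional probability less than $2^{-v-1}$;
\item $g$ differs from $g_0$ at no more than $s$ indices.
\end{itemize}
By Markov's inequality, each requirement is violated with probability at most $\frac14$. Fix $N$ points for which at least half of $Q$ is good.

Two distinct good members $g,g'$ differ at more than $v$ indices. Otherwise, the selection misses all their differences with probability at least $(1-\frac q{N-v})^v\ge2^{-v}$. On that event the rule has the same output for $g$ and $g'$. It then fails on one of them, because $\mu(g\ne g')>r$. This is impossible, since their two failure probabilities sum to less than $2^{-v}$.

\paragraph{Enlarging the scale.}
Set $\epsilon_0=1/(2C_1)$ and $N'=\lfloor v/\epsilon\rfloor$. Then $s\le N'\le N$ and $N/N'\le12C_0K$. A uniformly random set $J\subseteq[N]$ of size $N'$ contains any given set of at most $s$ indices with probability at least
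\[
\binom{N'}s\Big/\binom Ns\ge\Big(\frac{N'}{eN}\Big)^s\ge(CK)^{-s}.
\]
So for some $J$, at least $\frac12|Q|(CK)^{-s}$ good members agree with $g_0$ at all indices outside $J$. Call this family $Q'$.

Under the empirical measure of the points indexed by $J$, the distances in $Q'$ lie in $(r',2C_1r']$, where $r'=v/N'\ge\epsilon$. A constant number of applications of \eqref{eq:split}, at scales at least $r'$, splits $Q'$ into $e^{CD(\epsilon)}$ parts of diameter at most $4r'$. Each part is a packing at scale $r'$, so it has at most $e^{D(\epsilon)}$ members. Hence $\log|Q|\le CD(\epsilon)+s\log(CK)+\log2$, which proves the lemma. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:loo}}
We start with a bound on an offset process.

\begin{lemma}\label{lem:chain}
Fix points $z_1,\dots,z_t$ with $t\le n$, and let $H$ be the Hamming distance on them. Fix $g_0\in\G$, $\beta>0$ and maps $w_i:\{-1,0,1\}^2\to[-2,2]$. For independent uniform signs $\sigma_i$, put
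\[
X(g_1,g_2)=\sum_i\sigma_i\big[w_i(g_1(z_i),g_2(z_i))-w_i(g_0(z_i),g_0(z_i))\big].
\]
With $\Gamma=\Gamma(v/(n\beta^2))$, we have
\[
\E\sup_{g_1,g_2\in\G}\big[X(g_1,g_2)-\beta H(g_1,g_0)-\beta H(g_2,g_0)\big]\le C\Gamma/\beta.
\]
\end{lemma}
\begin{proof}
Let $\epsilon=v/(n\beta^2)$ and $R_0=\Gamma/\beta^2$. For $R\ge R_0$, let $Z_R\ge0$ be the supremum of $X$ over pairs in the ball $\{g:H(g,g_0)\le R\}$. Note that $R/t\ge\epsilon$. By \eqref{eq:split}, the ball has nested partitions whose cells at level $j\ge0$ have Hamming diameter at most $2^{1-j}R$. By Lemma~\ref{lem:reg}, the logarithm of the number of cells at level $j$ is at most
\[
\sum_{0\le i<j}D(2^{-1-i}\epsilon)\le Cj^2\Gamma.
\]

Choose a representative in each cell, with $g_0$ at level $0$. Write $X(g_1,g_2)$ as the sum of its increments along the pairs of representatives. The sum ends once the diameters are below $1$. At level $j\ge1$ there are at most $e^{Cj^2\Gamma}$ different increments. Each is a sum of at most $2^{3-j}R$ independent signs, with coefficients bounded by $4$.

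The maximum of the absolute values of $N$ sub-Gaussian variables with variance proxy $s^2$ has $L_4$ norm at most $Cs\sqrt{\log(2N)}$. Hence
\[
\|Z_R\|_4\le C\sum_{j\ge1}\sqrt{2^{-j}Rj^2\Gamma}\le C\sqrt{R\Gamma}.
\]
Now group the pairs by their larger distance from $g_0$, using the radii $R_l=2^lR_0$. Since $(x-y)_+\le x^4/y^3$ for $x\ge0$ and $y>0$, the expected supremum is at most
\[
\E Z_{R_0}+\sum_{l\ge1}\E\big(Z_{R_l}-\beta R_l/2\big)_+
\le\frac{C\Gamma}\beta+\sum_{l\ge1}\frac{C\Gamma^2}{\beta^3R_l}\le\frac{C\Gamma}\beta .
\]
\end{proof}

We now prove Lemma~\ref{lem:loo}. The score $F_{S^{-i}}$ has finite range, so some $z_i\in\U(x_i)$ attains its robust margin $m_i$ at $(x_i,y_i)$. Fix these points and put $c_i=m_g(x_i,y_i)$.

Next draw a uniformly random $T\subseteq[t]$, which we identify with its subsample. Let $\sigma_i=-1$ for $i\in T$ and $\sigma_i=1$ otherwise. Put $u_i=y_ig_T(z_i)$ and $u_i'=y_ig_T'(z_i)$. Then $m_i=\E[\frac{u_i+u_i'}2\mid i\notin T]$. Jensen's inequality, followed by Lemma~\ref{lem:offset}, gives
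\begin{align*}
\sum_i\psi_\kappa(m_i;c_i)
&\le2\,\E\sum_{i\notin T}\xi_{\kappa/2}(u_i,u_i';c_i)\\
&\le2\,\E\Big[\sum_{i\notin T}\xi_{\kappa/2}(u_i,u_i';c_i)-\sum_{i\in T}\xi_\kappa(u_i,u_i';c_i)\Big]\\
&=2\,\E\Big[\sum_i\sigma_i\,\xi_{3\kappa/4}(u_i,u_i';c_i)-\frac\kappa4\big(V(g_T)+V(g_T')\big)\Big],
\end{align*}
where $V(g_1)=\sum_i|y_ig_1(z_i)-c_i|$.

The robust margins $c_i$ need not be the margins of any member of $\G$ at the points $z_i$. We therefore center at a minimizer $g_0\in\G$ of $V$, which does not depend on $T$. For every $g_1\in\G$,
\[
H(g_1,g_0)\le V(g_1)+V(g_0)\le2V(g_1).
\]
Let $w_i(s,s')=\xi_{3\kappa/4}(y_is,y_is';c_i)$, which lies in $[-2,2]$. Subtract the mean-zero sum $\sum_i\sigma_iw_i(g_0(z_i),g_0(z_i))$ inside the last expectation, and replace $(g_T,g_T')$ by a supremum over all pairs. Lemma~\ref{lem:chain} with $\beta=\kappa/8=\lambda/96$ bounds the result by $C\Gamma(v/(n\beta^2))/\beta$. As $\Gamma$ is non-increasing, this is at most $B$. \hfill$\blacksquare$

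\section{Proof of Lemma~\ref{lem:hp}}
Fix $g\in\G$. For $k<t\le2k$, let $m_t=m_{F_{S_{t-1}}}(x_t,y_t)$, $c_t=m_g(x_t,y_t)$ and $W_t=\psi_{\kappa/2}(m_t;c_t)$. Since $\theta$ is $1$-Lipschitz, $|W_t|\le2|m_t-c_t|\le4$, and so $W_t^2\le8|m_t-c_t|$. Let $\nu=\kappa/16$. From $e^x\le1+x+x^2$ for $|x|\le1$, we get
\begin{equation}\label{eq:two}
e^{\nu W_t}\le1+\nu\psi_\kappa(m_t;c_t),\qquad e^{-\nu W_t}\le1-\nu\psi_0(m_t;c_t).
\end{equation}

\paragraph{Backward in time.}
Condition on the multiset of the first $t$ examples and on all later examples. This determines $W_s$ for every $s>t$, because $F_S$ does not depend on the order of $S$. Example $t$ is uniform in the multiset. By \eqref{eq:two} and Lemma~\ref{lem:loo}, the conditional mean of $e^{\nu W_t}$ is at most $1+\nu B/t\le e^{\nu B/k}$. Applying this for $t=k+1,\dots,2k$ in turn gives
\[
\E\exp\Big(\nu\sum_tW_t\Big)\le e^{\nu B}.
\]

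\paragraph{Forward in time.}
Let $E_t=\E[\psi_0(m_t;c_t)\mid S_{t-1}]$. This is the $\theta$-risk of $F_{S_{t-1}}$ minus $\R_a(g)$. By \eqref{eq:two}, $\E[e^{-\nu W_t}\mid S_{t-1}]\le e^{-\nu E_t}$. Hence
\[
\E\exp\Big(\nu\sum_t(E_t-W_t)\Big)\le1.
\]

The Cauchy--Schwarz inequality combines the two bounds into $\E\exp(\frac\nu2\sum_tE_t)\le e^{\nu B/2}$. So with probability at least $1-\delta/2$,
\[
\frac1k\sum_tE_t\le\frac Bk+\frac{2\log(2/\delta)}{\nu k}\le C\Psi_n(\lambda).
\]
The robust margin is concave in the score, and $\theta$ is convex and non-increasing. Thus $f\mapsto\theta(m_f)$ is convex, and $\E\,\theta(m_{\hat f})-\R_a(g)\le\frac1k\sum_tE_t$.

Finally, let $\R_a(g)$ decrease to its infimum along a sequence. The events $\{\E\,\theta(m_{\hat f})\le\R_a(g)+C\Psi_n(\lambda)\}$ then decrease, so their intersection also has probability at least $1-\delta/2$. \hfill$\blacksquare$

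\section{Proof of Lemma~\ref{lem:width}}
Condition on the first $2k$ examples. The margins $M_1,\dots,M_k$ used in Step 3 are then i.i.d.\ copies of $M=m_{\hat f}(x,y)$. Write $\hat\E$ for their empirical mean.

Consider the widths $\rho$ on one fixed side of $\rho^*$, and let $I_\rho(m)=|\one{|m|\le\rho}-\one{|m|\le\rho^*}|$. These are indicators of nested sets, and $\E I_\rho=|\pi(\rho)-\pi(\rho^*)|$. By \eqref{eq:loss},
\[
q_\rho(m):=\ell_b(m,\rho)-\ell_b(m,\rho^*)=\pm\big(b-\one{m<0}\big)I_\rho(m),
\]
where the sign depends only on the side. Put $\beta=\lambda/2$ and $w(m)=\pm(b-\one{m<0})-\beta$, so that $|w|\le2$. Then
\[
Z:=k\sup_\rho\big[(\E-\hat\E)q_\rho-\lambda\E I_\rho\big]=k\sup_\rho\big[(\E-\hat\E)(wI_\rho)-\beta(\E+\hat\E)I_\rho\big].
\]

By Jensen's inequality, replacing the population means in $Z$ by means over an independent second sample can only increase $\E e^{\beta Z/8}$. Swap the two samples at random in each coordinate, split the supremum between them, and apply Cauchy--Schwarz. With independent uniform signs $\sigma_i$, this gives
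\[
\E e^{\beta Z/8}\le\E e^{\beta Y/4},\qquad Y=\sup_\rho\sum_iI_\rho(M_i)\big(\sigma_iw(M_i)-\beta\big).
\]
Given the $M_i$, nestedness makes $Y$ at most the maximum of the partial sums of $\sigma_iw(M_i)-\beta$ in a fixed order. Each step satisfies $\E\exp(\frac\beta2(\sigma_iw(M_i)-\beta))\le1$. The maximal inequality for nonnegative supermartingales gives $\Pb(Y>y)\le e^{-\beta y/2}$ for $y\ge0$. Hence $\E e^{\beta Y/4}\le2$.

It follows that $Z\le16\log(8/\delta)/\lambda$ with probability at least $1-\delta/4$. A union bound over the two sides of $\rho^*$, together with $\hat\E q_{\hat\rho}\le0$, proves the lemma. \hfill$\blacksquare$

\section{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:multi}}
\paragraph{Theorem~\ref{thm:upper}.}
Here $b=a-2\lambda=d+\lambda$. By \eqref{eq:loss}, $\R_{b+s}(g_\rho)=\R_b(g_\rho)+s\pi(\rho)$. Let $\rho^*$ minimize $\R_{a-\lambda}(g_\rho)$ over $[0,1]$. It exists because $\hat f$ has finite range.

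With probability at least $1-\delta$, the conclusions of Lemmas~\ref{lem:hp} and~\ref{lem:width} both hold. Lemma~\ref{lem:width} and $|\pi(\hat\rho)-\pi(\rho^*)|\le\pi(\hat\rho)+\pi(\rho^*)$ give
\[
\R_d(\hat g)=\R_b(g_{\hat\rho})-\lambda\pi(\hat\rho)\le\R_b(g_{\rho^*})+\lambda\pi(\rho^*)+C\Psi_n(\lambda)=\R_{a-\lambda}(g_{\rho^*})+C\Psi_n(\lambda).
\]
By Lemma~\ref{lem:theta}(iii), (iv) and Lemma~\ref{lem:hp},
\[
\R_{a-\lambda}(g_{\rho^*})\le\int_0^1\R_{a-\lambda}(g_\rho)\,d\rho=\E\,\phi_{a-\lambda}(m_{\hat f})\le\E\,\theta(m_{\hat f})\le\inf_{g\in\G}\R_a(g)+C\Psi_n(\lambda).
\]
The theorem follows from $a\le d+\Delta$, $\Psi_n(\lambda)\le4\Psi_n(\Delta)$ and \eqref{eq:haussler}. \hfill$\blacksquare$

\paragraph{Corollary~\ref{cor:multi}.}
Treat $(x,y)$ as an input with binary label $+1$ and perturbation set $\U(x)\times\{y\}$. In this binary problem, $\tilde g$ has the same risks as $g$ has in the original one. Theorem~\ref{thm:upper} gives a width $\hat\rho$ and a convex combination $\hat f$ of functions $\tilde g$.

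For $y\ne y'$, every $\tilde g$ satisfies $\tilde g(z,y)+\tilde g(z,y')\le0$, and hence so does $\hat f$. Predict the label $y$ with $\hat f(z,y)>\hat\rho$, which is unique if it exists, and reject otherwise. If the true label has $\hat f(z,y)\ge-\hat\rho$, no other label is predicted. So the loss at every $z$ is at most $\ell_d(\hat f(z,y),\hat\rho)$, and the bound carries over. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\paragraph{Testing.}
Suppose $M\ge2$ distributions have pairwise Kullback--Leibler divergences at most $I$. Every test has worst-case error at least $1-(I+\log2)/\log M$ by Fano's inequality, and at least $e^{-I}/4$ by the Bretagnolle--Huber inequality \citep[Chapter 2]{Tsybakov}. Consequently,
\begin{equation}\label{eq:test}
\text{if $I\le\tfrac1{10}\log(M/\delta)$, the worst-case error exceeds $\delta$.}
\end{equation}
Indeed, if $M\ge\delta^{-2}$, the first bound is at least $1-0.15-\frac16>\delta$. Otherwise the second is at least $\delta^{0.3}/4>\delta$.

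\paragraph{Hard families.}
An \emph{$(M,r)$-family} consists of a finite set $W$, a measure $\mu$ on $W$ of mass at most $1$, a point $z_0\in W$, a sign $s$, and $M\ge2$ sets $A\subseteq W\setminus\{z_0\}$ such that:
\begin{itemize}
\item $\mu(A)\le64r$ for each set, and $\mu(A\triangle A')>r$ for distinct sets;
\item for each $A$, some $f_A\in\Hc$ has $sf_A<0$ on $A$ and $sf_A>0$ on $W\setminus A$.
\end{itemize}
We claim that in setting (a), such a family forces an excess risk of at least
\begin{equation}\label{eq:family}
c_1\min\Big\{\Delta r,\ \frac{\log(M/\delta)}{n\Delta}\Big\}
\end{equation}
with probability greater than $\delta$, where $c_1>0$ depends only on $d_0$.

We treat $s=1$. For $s=-1$, reverse the signs of the labels and of the added constants. For $\alpha\in(0,1]$, let $\mathcal P_A$ have marginal $\alpha\mu+(1-\alpha\mu(W))\delta_{z_0}$. Let $\R^*_A$ be its Bayes risk at cost $d$. Given a classifier $\hat g$, put $\hat A=\{z\in W:\hat g(z)\ne1\}$. The labels are defined in two cases.

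\textbf{Case i):} $256\Delta\le\min\{\frac d2,\frac12-d\}$. Put $\tau=256\Delta$. Let $\Pb(y=-1\mid z)$ be $d+\tau$ on $A$ and $d-\tau$ off $A$. The Bayes rule rejects on $A$ and predicts $1$ elsewhere. Each point of $\hat A\triangle A$ has conditional regret at least $\tau$. For large $\rho$, the classifier $g_{f_A+\rho,\rho}\in\G$ equals the Bayes rule on $W$. Its risk at cost $d+\Delta$ is $\R_A^*+\Delta\alpha\mu(A)\le\R_A^*+\tau\alpha r/4$. The two label laws have divergence at most $16\tau^2/d$ in either direction.

\textbf{Case ii):} Otherwise, $h=\frac12-d$ satisfies $\Delta\le h\le256\Delta/d$. Let $\Pb(y=-1\mid z)$ be $1-2d^2$ on $A$ and $2d^2$ off $A$. The Bayes rule is $g_{f_A,0}\in\G$. It never rejects on $W$, so its risk at cost $d+\Delta$ is $\R_A^*$. Each point of $\hat A\triangle A$ has conditional regret at least $\tau:=d-2d^2\ge2d\Delta$. The two label laws have divergence at most $16h^2/d^2$.

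In both cases there is $K=K(d_0)$ such that $\tau\ge\Delta/K$ and the label laws have divergence at most $K\Delta^2$. Under $\mathcal P_A$,
\[
\R_d(\hat g)-\inf_{g\in\G}\R_{d+\Delta}(g)\ge\tau\alpha\big(\mu(\hat A\triangle A)-r/4\big).
\]
The laws $\mathcal P_A^n$ have pairwise divergences at most $128Kn\alpha r\Delta^2$. Choose
\[
\alpha=\min\Big\{1,\ \frac{\log(M/\delta)}{1280Knr\Delta^2}\Big\}.
\]
At most one set of the family lies within $r/2$ of $\hat A$. So by \eqref{eq:test}, for some $A$ we have $\mu(\hat A\triangle A)>r/2$ with probability greater than $\delta$. The excess risk is then at least $\tau\alpha r/4$, which proves \eqref{eq:family}.

\paragraph{The confidence term.}
Take $f\in\Hc$ and points with $f(z_1)<f(z_0)$, and let $\mu=\delta_{z_1}$. Adding constants to $f$ shows that $\emptyset$ and $\{z_1\}$ form a $(2,\frac12)$-family on $\{z_0,z_1\}$. Since $n\Delta^2\ge\log(1/\delta)$, \eqref{eq:family} gives a lower bound of order $\log(1/\delta)/(n\Delta)$.

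\paragraph{The complexity term.}
Put $\epsilon=v/(n\Delta^2)\le1$ and $\Gamma=\Gamma(\epsilon)$. By the preceding paragraph, we may assume that $\Gamma$ exceeds a large absolute constant. We first find a $(\mu,r)$-packing $Q\subseteq\G(\Hc)$ with
\begin{equation}\label{eq:pack}
\log|Q|\ge\Gamma/C,\qquad r\ge\Gamma/(Cn\Delta^2).
\end{equation}
Let $K'=D(\epsilon)/v$. If $K'$ exceeds a large enough absolute constant, Lemma~\ref{lem:reg} gives
\[
D(\epsilon)\le CD(K'\epsilon)+Cv\log(2K')\le CD(K'\epsilon)+D(\epsilon)/2.
\]
A packing that attains $D(K'\epsilon)$ then satisfies \eqref{eq:pack}. Otherwise $\Gamma\le Cv$. Let $\mu$ be uniform on $v$ points shattered by a level class. A Hamming ball of radius $v/4$ contains at most a fraction $e^{-v/8}$ of the cube. Greedy selection therefore gives a $(\mu,\frac14)$-packing of size at least $e^{v/8}$, which satisfies \eqref{eq:pack}.

We now turn $Q$ into a hard family. Work on the support of $\mu$, fix $g_0\in Q$, and write $B_j(g)=\{g\ge j\}$. Each $g\in Q$ defines four sets of measure at most $4r$:
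\[
B_j(g_0)\setminus B_j(g)\quad\text{and}\quad B_j(g)\setminus B_j(g_0),\qquad j=0,1.
\]
The set $\{g\ne g'\}$ is the union of the four corresponding symmetric differences. So one of the four set systems has at least $|Q|^{1/4}$ members at pairwise distances greater than $r/8$. Otherwise each system could be covered by fewer than $|Q|^{1/4}$ balls of radius $r/8$. Two members of $Q$ would then share all four centers and be within distance $r$.

Keep such a separated subfamily. For a system of the first kind, take $W=B_j(g_0)$ and $s=1$. For the second kind, take the complement of $B_j(g_0)$ and $s=-1$. Each $B_j(g)$ is a superlevel set of a score and $W$ is finite, so adding a constant to that score gives the required $f_A$.

It remains to choose $z_0$. If some point of $W$ lies in at most half of the sets, take it. If not, averaging gives $\mu(W)\le8r$. In that case replace every $A$ by $W\setminus A$, reverse $s$, and take any $z_0\in W$. Now discard the sets that contain $z_0$. What remains is an $(M,r/8)$-family with $M\ge|Q|^{1/4}/2$. By \eqref{eq:family} and \eqref{eq:pack}, it gives a lower bound of order $\Gamma/(n\Delta)$. The larger of our two lower bounds has order $\Psi_n(\Delta)$, which proves (a).

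\paragraph{Transfer to $l_2$ balls.}
Replace each example $(z,y)$ above by $(x,y)$ with $x=(z,\gamma y)\in\mathbb R^p$. The two samples determine each other. The ball $B_2(x,\gamma)$ contains $(z,0)$, so the robust loss of any classifier at $(x,y)$ is at least its plain loss at $((z,0),y)$.

Conversely, every $(z',t)\in B_2(x,\gamma)$ satisfies $yt\ge\|z'-z\|^2/(2\gamma)$. For continuous $f$, it follows that
\[
\min_{(z',t)\in B_2(x,\gamma)}y\big(f(z')+Lt\big)\longrightarrow yf(z)\qquad\text{as }L\to\infty.
\]
The competitors $g_{f,\rho}$ used above have $|f|\ne\rho$ on the finite set $W$. So for large $L$, the robust risk of the classifier with score $f(z)+Lt$ and width $\rho$ equals the plain risk of $g_{f,\rho}$. The lower bound therefore holds in setting (b). \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:noise}}
For any classifier $g$, the excess risk $\Ex(g)=\R_d(g)-\R_d(g^*)$ is a sum of two nonnegative terms:
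\[
\Ex(g)=\E\big[\ell_d(m_g,0)-\ell_d(yg(Z),0)\big]+\E\big[\ell_d(yg(Z),0)-\min\{\eta,1-\eta,d\}\big].
\]
Both vanish for $g^*$. So almost surely $m_{g^*}=yg^*(Z)$, and $g^*(Z)$ is an optimal action given $Z$.

For general $g$, the first term is at least $d\,\Pb(m_g\ne yg(Z))$. When $\eta$ is at distance at least $h$ from $\{d,1-d\}$, the optimal action beats both others by at least $h$. So the second term is at least $h(\Pb(g(Z)\ne g^*(Z))-\zeta)$. As $h\le d$, we get
\begin{equation}\label{eq:bern}
\Pb(m_g\ne m_{g^*})\le\Ex(g)/h+\zeta .
\end{equation}

Let $M=m_{\hat f}$. For $\rho$ uniform on $[0,1]$, the margin $m_{g_\rho}$ is zero with probability $1-|M|$ and nonzero with probability $|M|$. Whatever the value of $m_{g^*}$, this gives
\[
|M|(1-|M|)\le\int_0^1\one{m_{g_\rho}\ne m_{g^*}}\,d\rho.
\]
Put $\bar\Ex=\int_0^1\Ex(g_\rho)\,d\rho=\E\,\phi_d(M)-\R_d(g^*)$. Recall that $a=d$ and $\lambda=h/8$. On the event of Lemma~\ref{lem:hp}, \eqref{eq:theta} and \eqref{eq:bern} give
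\[
\bar\Ex\le\lambda\,\E\big[|M|(1-|M|)\big]+C\Psi_n(h)\le\tfrac18(\bar\Ex+h\zeta)+C\Psi_n(h).
\]
Let $\rho^*$ minimize $\Ex(g_\rho)$ over $[0,1]$. Then $\Ex(g_{\rho^*})\le\bar\Ex\le h\zeta/7+C\Psi_n(h)$.

Now use Lemma~\ref{lem:width}, the identity $\R_d(g_\rho)=\R_b(g_\rho)+2\lambda\pi(\rho)$, and \eqref{eq:bern} for both $\hat g$ and $g_{\rho^*}$:
\begin{align*}
\Ex(\hat g)&\le\Ex(g_{\rho^*})+3\lambda|\pi(\hat\rho)-\pi(\rho^*)|+C\Psi_n(h)\\
&\le\Ex(g_{\rho^*})+\tfrac38\big(\Ex(\hat g)+\Ex(g_{\rho^*})+2h\zeta\big)+C\Psi_n(h).
\end{align*}
Rearranging gives $\Ex(\hat g)\le2h\zeta+C\Psi_n(h)$, with probability at least $1-\delta$.

For optimality, use the distributions of Case i) in Appendix~\ref{app:lower} with $\tau=h$. They have $\zeta=0$ and their Bayes rule lies in $\G$. The excess risk at equal costs is at least $h\alpha\mu(\hat A\triangle A)$, and the label laws have divergence at most $16h^2/d$. The rest of that proof applies with $h$ in place of $\Delta$. \hfill$\blacksquare$

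\section{Proofs of Corollary~\ref{cor:lin} and Proposition~\ref{prop:proper}}\label{app:lin}
\paragraph{Corollary~\ref{cor:lin}.}
The level classes are halfspaces, so $v=p+1$ and Theorem~\ref{thm:upper} gives the upper bound. For the lower bound, apply Theorem~\ref{thm:lower}(b) to the affine scores on $\mathbb R^{p-1}$, for which $v=p$. It suffices to show that they have $\Gamma(\epsilon)\ge p\log(e/\epsilon)/C$ for $\epsilon\le1$. This is clear for $\epsilon>\frac14$.

Otherwise let $j=\lfloor(p-1)/2\rfloor$ and $q=\lfloor1/(2\epsilon)\rfloor\ge2$. Let $\mu$ be uniform on the points $(i,i^2,\dots,i^{p-1})$ for $i\in[jq]$, and split $[jq]$ into $j$ blocks of size $q$. Let $A$ contain one index from each block. The polynomial $\prod_{l\in A}((i-l)^2-\frac14)$ is an affine function of the $i$th point. It is negative on $A$ and positive at all other indices.

By the Chernoff bound, a uniformly random such set agrees with a fixed one in at least $3j/4$ blocks with probability at most $e^{-j\,\mathrm{KL}(3/4\,\|\,1/q)}\le q^{-j/6}$. Greedy selection gives at least $q^{j/6}$ sets that pairwise differ in more than $j/4$ blocks. Their distances lie in $(\frac1{2q},\frac2q]$, so the corresponding classifiers form a $(\mu,\frac1{2q})$-packing. Hence $D(\epsilon)\ge\frac j6\log q$. \hfill$\blacksquare$

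\paragraph{Proposition~\ref{prop:proper}.}
We construct two distributions in the plane, with no adversary. Padding with zeros and the transfer at the end of Appendix~\ref{app:lower} then give the result, because the restriction of a linear score to a plane is again linear with a bias.

Let $\beta=d/4$ and $\epsilon=\beta/(2\sqrt n)$. Give mass $\frac12-\beta$ to each of two \emph{heavy} examples, $((0,1),1)$ and $((0,-1),-1)$. Under $\mathcal P_\pm$, give mass $\beta\pm\epsilon$ to $((1,-1),1)$ and mass $\beta\mp\epsilon$ to $((1,1),-1)$. The score $z\mapsto\pm2z_1+z_2$ with $\rho=0$ never rejects and has risk $\beta-\epsilon$ under $\mathcal P_\pm$.

Consider any score $w_1z_1+w_2z_2+w_0$ and any width $\rho$. If it rejects or misclassifies a heavy example, its risk is at least $d(\frac12-\beta)\ge\frac32\beta\ge\beta+\epsilon$ under both distributions. Otherwise $w_2>\rho$. The margins of the two light examples then sum to $-2w_2<-2\rho$, so one of them is misclassified. In either case the excess risk is at least $2\epsilon=d/(4\sqrt n)$ under at least one of $\mathcal P_+$ and $\mathcal P_-$.

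Finally, $\mathrm{KL}(\mathcal P_+^n\|\mathcal P_-^n)=2n\epsilon\log\frac{\beta+\epsilon}{\beta-\epsilon}\le8n\epsilon^2/\beta\le\frac14$. By Pinsker's inequality, the total variation distance between the two sample laws is less than $\frac12$. So under one of them, the learner has excess risk at least $2\epsilon$ with probability at least $\frac14$. \hfill$\blacksquare$

\end{document}
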